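# SHARP BOUNDS ON THE LENGTH OF EMPIRICAL LIKELIHOOD CONFIDENCE INTERVALS FOR A MEAN, WITH APPLICATION TO THE ERRORS-IN-VARIABLES MODEL

Claude

*Autonomous unpublished manuscript*

**SUMMARY**

We determine how much shorter, and how much longer, an empirical likelihood interval for a mean can be than the z-type interval based on the sample variance and the same critical value $c$. For every nonconstant sample of size $n$, the ratio of their lengths is at least $\{(n/c)(1-e^{-c/n})\}^{1/2}$, which exceeds $1-c/(4n)$. This bound is attained for every even $n$. We also find the exact maximum of the ratio for every $n$; at the 95% level it is below 1.321. The lower bound follows from the area theorem for univalent functions. The bounds apply to Song's (2011) intervals for a density in the errors-in-variables model, for every kernel, bandwidth and error distribution. At level 95% and $n=200$, for example, empirical likelihood cannot shorten this z-type interval by even 0.5%.

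*Keywords and phrases:* Area theorem; Confidence interval; Deconvolution kernel density estimation; Empirical likelihood.

*AMS Classification:* 62G15, 62G07

## 1 Introduction

When an estimator is an average $\bar Z$ of observations $Z_1,\dots,Z_n$, two confidence intervals are readily available. The z-type interval uses an explicit variance estimate, and the empirical likelihood interval of Owen (1988) reweights the sample instead. They agree to first order, and their lengths have mainly been compared by simulation or by asymptotic expansion. Fang and Mukerjee (2005) expanded the expected lengths of empirical likelihood and related intervals. Brown, Cai and DasGupta (2002) did so for binary data, and Duchi, Glynn and Namkoong (2021) obtained first order expansions of the endpoints for general divergences.

The remainders in such expansions depend on the population. They therefore leave open the possibility of a large gain for small samples or for summands with large standardized moments, as in kernel estimation. Among results that need no such approximation, Tsao (2004) bounded the coverage probability of empirical likelihood. Thomson (1955) gave the extreme values of the ratio of range to standard deviation, which is the limiting case of our problem as the critical value tends to infinity. We know of no sharp bounds on the length at a finite critical value.

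Our question comes from the errors-in-variables model $Y=X+u$, where $u$ is independent of $X$ and has a known distribution. For a kernel $K$ and a bandwidth $h$, the deconvolution estimator $\hat f_n(x)$ of $f_X(x)$ is the average of

$$Z_i=\frac1hH_n\Big(\frac{x-Y_i}{h}\Big),\qquad H_n(z)=\frac1{2\pi}\int e^{-itz}\frac{\phi_K(t)}{\phi_u(t/h)}\,dt. \tag{1.1}$$

Following Chen (1996), Song (2011) applied empirical likelihood to these summands. In that paper's simulations, the resulting intervals were 6% to 21% shorter on average than the z-type intervals based on Fan (1991). We ask how large the gain could be made by the most favorable kernel, bandwidth and error distribution.

With the sample variance and a common critical value $c$, the relative gain is always below $c/(4n)$, whatever the data. The loss can be of constant order, and we find its exact maximum as well. These comparisons concern a common critical value, as in Song's simulations, and not a common true coverage.

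Section 2 states the bounds and extends the lower one, in weaker forms, to certain other divergences and to vector means. Section 3 treats the errors-in-variables model, and Section 4 compares the bounds with the published simulations. All proofs are in Section 5. We write $f_V$ and $\phi_V$ for the density and characteristic function of $V$, $\phi_K$ for the Fourier transform of $K$, and $|I|$ for the length of an interval $I$.

## 2 Length of the Empirical Likelihood Confidence Interval

Let $Z_1,\dots,Z_n$ be real numbers, not all equal, and put $s^2=n^{-1}\sum(Z_i-\bar Z)^2$. With $p$ ranging over probability vectors, define

$$l(\mu)=-2\log\max\Big\{\prod np_i:\ \sum p_iZ_i=\mu\Big\},\qquad I(c)=\{\mu:l(\mu)\le c\},\quad c>0.$$

The z-type interval is $\bar Z\pm s\sqrt{c/n}$, so the ratio of the two lengths is

$$\rho=\frac{|I(c)|}{2s\sqrt{c/n}}.$$

It is invariant under affine transformations of the data.

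### 2.1 Lower and Upper Bounds

**Theorem 1.** *For every nonconstant sample and every $c>0$,*

$$|I(c)|\ge 2s\sqrt{1-e^{-c/n}},\qquad\text{that is,}\qquad \rho\ge L_n(c):=\Big(\frac{1-e^{-c/n}}{c/n}\Big)^{1/2}.$$

*Equality holds if and only if the sample takes two values equally often. Moreover, $L_n(c)>1-c/(4n)$.*

**Theorem 2.** *For every nonconstant sample and every $c>0$,*

$$\rho\le U_n(c):=\frac{n}{\sqrt{2c}}\min_{0<\lambda<1}\frac{1-e^{-c/(2n)}(1-\lambda^2)^{1/n}}{\lambda}.$$

*Equality holds if and only if the sample is, up to order, an affine image of $(1,-1,0,\dots,0)$. As $n\to\infty$, $U_n(c)$ increases to*

$$U(c)=\min_{0<\lambda<1}\frac{c/2-\log(1-\lambda^2)}{\lambda\sqrt{2c}}.$$

At the 95% level, $c\approx3.8415$ and $U(c)\approx1.3208$. Both theorems are deterministic, so they allow dependent data and data-driven bandwidths. Shifting the interval to correct for bias does not change its length. A recalibration that increases $c$, such as the Bartlett correction for a mean (see Owen, 2001), makes it longer.

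The next theorem shows that even the small gain allowed by Theorem 1 requires a small kurtosis. Put

$$\gamma=\frac1{ns^3}\sum(Z_i-\bar Z)^3,\qquad \kappa=\frac1{ns^4}\sum(Z_i-\bar Z)^4.$$

**Theorem 3.** *(i) Let $n\ge10c$. Then $\rho>1$ whenever $\kappa-8\gamma^2/9\ge2+2c/n$, and in particular whenever $\kappa\ge10+18c/n$.*

*(ii) For fixed $c$ and $C$, uniformly over samples with $\max|Z_i-\bar Z|\le Cs$,*

$$\rho=1+\frac cn\Big(\frac\kappa4-\frac{2\gamma^2}9-\frac12\Big)+O(n^{-2}).$$

Part (ii) is an expansion of the familiar kind, included because we need its uniformity. Two-valued samples have $\kappa=1+\gamma^2$, so it shows that the thresholds 2 and 10 in (i) cannot be lowered. It also shows that for odd $n$ the bound of Theorem 1 is attained up to $O(n^{-2})$.

### 2.2 Other Divergences

Empirical likelihood belongs to the Cressie–Read family; see Baggerly (1998). For $\theta<2$, let

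$$\varphi_\theta(w)=\frac{2\{w^\theta-1-\theta(w-1)\}}{\theta(\theta-1)},\qquad I_\theta(c)=\Big\{\sum p_iZ_i:\ \sum\varphi_\theta(np_i)\le c\Big\},$$

with limits taken at $\theta=0,1$. The values $\theta=0,\ 1/2,\ 1$ give empirical likelihood, the Hellinger distance and exponential tilting. Let $\rho_\theta=|I_\theta(c)|/(2s\sqrt{c/n})$. A bound of the form $1-O(1/n)$ holds exactly up to the Hellinger distance.

**Theorem 4.** *Fix $c>0$, and take infima over nonconstant samples of size $n$. If $\theta\le1/2$, then $\inf\rho_\theta\ge1-O(1/n)$. If $1/2<\theta<2$, then $\limsup_{n\to\infty}\inf\rho_\theta<1$.*

### 2.3 Vector Means

Now let $Z_i\in\mathbb R^d$, as when a density is estimated at $d$ points, and let $S=n^{-1}\sum(Z_i-\bar Z)(Z_i-\bar Z)^T$ be nonsingular. Put $l=\infty$ outside the convex hull of the sample.

The projection of $\{l\le c\}$ on a line is the interval $I(c)$ of the projected data. Hence the width of this region in every direction lies between $L_n(c)$ and $U_n(c)$ times that of the ellipsoid $n(\mu-\bar Z)^TS^{-1}(\mu-\bar Z)\le c$. For volumes we obtain a sharp bound after averaging over the critical value.

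**Theorem 5.** *Let $D=d+1$. For every $t>0$,*

$$\int_0^\infty \mathrm{vol}\{l\le c\}\,\frac t2e^{-tc/2}\,dc\ \ge\ \sqrt{\det S}\;\frac{D^{nt+D/2}\,\Gamma(1+nt/D)^D}{\Gamma(nt+D)},$$

*with equality if the sample takes $D$ values equally often. The right side is at least $1-d(d+1)/(2nt)$ times the same average for the ellipsoids.*

For $d\ge2$, we do not know whether these samples also minimize $\mathrm{vol}\{l\le c\}/\sqrt{\det S}$ at each fixed $c$.

## 3 Confidence Intervals in the Errors-in-Variables Model

Theorems 1 and 2 apply whenever the summands (1.1) are real and not all equal. We now determine on which side of 1 the ratio falls. In this section $Y_1,\dots,Y_n$ are independent copies of $Y$, and $c$ and $x$ are fixed.

### 3.1 Ordinary Smooth Case

We use the following assumptions.

(A1). The error $u$ is symmetric, $\phi_u$ has no zeros, and $t^\beta\phi_u(t)\to c_0\ne0$ as $t\to\infty$, for some $\beta\ge0$.

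(A2). $\phi_K$ is real, even and continuous, $\phi_K(0)=1$, and $(1+|t|^\beta)\phi_K(t)$ is integrable and square integrable.

(A3). $f_X$ is bounded and continuous, and $f_Y(x)>0$.

(A4). $h\to0$ and $nh\to\infty$.

Apart from $f_Y(x)>0$, these follow from conditions (O1)–(O7) of Song (2011).

**Theorem 6.** *Under (A1)–(A4), $P(\rho>1)\to1$.*

Thus, with probability tending to one, the empirical likelihood interval is the longer of the two.

### 3.2 Super Smooth Case

Here we take the error distribution and kernel of Song's second simulation.

**Theorem 7.** *Let $u$ be standard normal and $\phi_K(t)=(1-t^2)_+^3$. For every distribution of $X$ and every sequence $h\to0$,*

$$\rho=1-\frac{c}{8n}+o_p(1/n).$$

In this case there is a gain, and it is asymptotically half of the largest one that Theorem 1 allows.

## 4 Numerical Comparisons

Table 1 lists our bounds at level 95%, together with the ratios of average lengths in Tables 1 and 2 of Song (2011). Since the bounds hold for each sample, they also hold for the ratio of averages over any collection of samples.

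*Table 1: Ratio of the empirical likelihood length to the z-type length*

| Sample size | $n=50$ | $n=100$ | $n=200$ |
|---|---|---|---|
| Smallest possible, $L_n$ | 0.981 | 0.990 | 0.995 |
| Largest possible, $U_n$ | 1.28 | 1.30 | 1.31 |
| Reported, double exponential errors | 0.884 | 0.913 | 0.941 |
| Reported, normal errors | 0.831 | 0.825 | 0.786 |

None of the six reported ratios is possible if the z-type intervals use the sample variance. Song also allows the uncentered estimate $s^2+\hat f_n(x)^2$, and states only this version for super smooth errors. If it was used, any gain beyond the factor $L_n$ is equally available by centering the variance estimate.

Even this does not readily explain the last entry. The uncentered interval has length at most $|I(c)|/L_n+2\sqrt{c/n}\,|\hat f_n(x)|$. The reported lengths 0.4545 and 0.5780 would therefore require $|\hat f_n(0)|$ to average more than 0.43 over the 100 samples. In that design,

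$$0<E\hat f_n(0)\le\{2\pi(1+6h^2)\}^{-1/2}<0.32,$$

because $\phi_K(t)\le e^{-3t^2}$. We have not identified the source of the discrepancy.

## 5 Proofs of Main Results

Let $Z_-$ and $Z_+$ be the smallest and largest observations. Write $\langle y\rangle_r=(n^{-1}\sum y_i^r)^{1/r}$ for the power mean, with the geometric mean at $r=0$.

Fix $\theta\le1/2$, and assume $n>c/8$ if $\theta>0$. Only Theorem 4 uses $\theta\neq0$. Put

$$q=\frac{\theta}{\theta-1}\in[-1,1),\qquad \tau=\Big\{1-\frac{\theta(1-\theta)c}{2n}\Big\}^{1/\theta},\qquad \eta=1-\tau,$$

where $\tau=e^{-c/(2n)}$ if $\theta=0$. In terms of $w_i=np_i$, the constraint defining $I_\theta(c)$ is $\langle w\rangle_\theta\ge\tau$.

For $\operatorname{Im}z>0$, define $M(z)=\langle z-Z\rangle_q$ using principal branches. If $q\ne0$, the numbers $(z-Z_i)^q$ lie in the open sector between the arguments $0$ and $q\pi$, which is convex. Hence $M$ maps the upper half-plane into itself. For $q=0$ this follows by averaging arguments. The boundary values outside $[Z_-,Z_+]$ are real:

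$$M(b)=\langle b-Z\rangle_q\quad(b>Z_+),\qquad M(a)=-\langle Z-a\rangle_q\quad(a<Z_-).$$

So $M$ extends by reflection to a holomorphic function on $\mathbb C\setminus[Z_-,Z_+]$. At infinity,

$$M(z)=z-\bar Z-\frac{s^2}{2(1-\theta)z}+O(z^{-2}). \tag{5.1}$$

For $\theta=0$ we denote it by $G(z)=\prod(z-Z_i)^{1/n}$.

The first lemma is a standard duality; for $\theta=0$ compare Van Parys, Mohajerin Esfahani and Kuhn (2021).

**Lemma 5.1.** *We have*

$$|I_\theta(c)|=\inf_{a<Z_-,\ b>Z_+}\big[\,b-a-\tau\{M(b)-M(a)\}\big],$$

*and the infimum is attained if $\theta\le0$.*

*Proof.* Let $w$ be feasible and $b>Z_+$. The reverse Hölder inequality, or the arithmetic-geometric mean inequality if $\theta=0$, gives

$$b-\sum p_iZ_i=\frac1n\sum w_i(b-Z_i)\ge\langle w\rangle_\theta M(b)\ge\tau M(b).$$

Thus $\max I_\theta(c)\le\inf_b\{b-\tau M(b)\}$.

The first inequality in the display is an equality for $w_i(b)\propto(b-Z_i)^{q-1}$. The function $\langle w(b)\rangle_\theta$ is continuous and tends to 1 as $b\to\infty$. If it equals $\tau$ at some $b$, then $\max I_\theta(c)=b-\tau M(b)$. This always happens for $\theta\le0$, because the function then tends to 0 as $b\downarrow Z_+$.

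Otherwise $\theta>0$, $q<0$ and every $w(b)$ is feasible. As $b\downarrow Z_+$, both the weighted mean and $b-\tau M(b)$ tend to $Z_+$. In all cases, therefore, $\max I_\theta(c)=\inf_b\{b-\tau M(b)\}$. Applying this to $-Z$ gives the lower endpoint. □

The second lemma rests on an integral representation which, for geometric means, appears in Qi, Zhang and Li (2014).

**Lemma 5.2.** *There is a probability measure $\nu$ on $[Z_-,Z_+]$ such that*

$$\frac{|I_\theta(c)|}{2}=\inf_{m,W}\Big\{\eta W+\frac{\tau s^2}{2(1-\theta)}\int\frac{W\,\nu(dt)}{W^2-(t-m)^2}\Big\}, \tag{5.2}$$

*where $m-W<Z_-$ and $m+W>Z_+$. If $\theta=0$ and $s=1$, the variance of $\nu$ is $v=\kappa/2-4\gamma^2/9-1/4$.*

*Proof.* We use Nevanlinna's theorem (Donoghue, 1974, Chapter II). A holomorphic self-map of the upper half-plane that extends by reflection across the complement of a compact interval equals $Az+B-\int(z-t)^{-1}\sigma(dt)$, with $\sigma$ a finite positive measure on that interval. Comparison with (5.1) gives

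$$M(z)=z-\bar Z-\frac{s^2}{2(1-\theta)}\int\frac{\nu(dt)}{z-t}$$

for a probability measure $\nu$. Substituting $a=m-W$ and $b=m+W$ in Lemma 5.1 yields (5.2).

If $\bar Z=0$ and $s=1$, then

$$G(z)=z-\frac1{2z}-\frac{\gamma}{3z^2}-\frac{2\kappa-1}{8z^3}+O(z^{-4}).$$

The first two moments of $\nu$ are therefore $2\gamma/3$ and $\kappa/2-1/4$. □

The third lemma is the main step. It uses Gronwall's area theorem (Duren, 1983, Section 2.1): if $\zeta+b_0+\sum_{k\ge1}b_k\zeta^{-k}$ is holomorphic and one-to-one on $|\zeta|>1$, then $\sum_{k\ge1}k|b_k|^2\le1$. Taking a square root before applying this theorem is a classical device, familiar from Bieberbach's coefficient bound.

**Lemma 5.3.** *If $a<Z_-$ and $b>Z_+$, then*

$$\{G(b)-G(a)\}^2+4s^2\le(b-a)^2.$$

*Equality is possible only if the sample takes two values equally often.*

*Proof.* We first show that $G$ is one-to-one on $\mathbb C\setminus[Z_-,Z_+]$. In the upper half-plane, $(\log G)'(z)=n^{-1}\sum(z-Z_i)^{-1}$ has negative imaginary part. A difference quotient of $\log G$ is the average of this derivative over a segment, so it is nonzero. Since $0<\operatorname{Im}\log G<\pi$, it follows that $G$ maps the upper half-plane one-to-one into itself. By reflection the same holds for the lower half-plane. On the two real rays $G$ is strictly increasing, negative on the left one and positive on the right one. This proves the claim.

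After an affine change of the data, we may take $a=-2$ and $b=2$. Put

$$m=\frac{G(2)+G(-2)}2,\qquad g=\frac{G(2)-G(-2)}2,\qquad f(\zeta)=G(\zeta+1/\zeta)-m.$$

The map $\zeta+1/\zeta$ takes $|\zeta|>1$ one-to-one onto $\mathbb C\setminus[-2,2]$. Hence $f$ is one-to-one there and omits the segment $[-g,g]$.

On $\mathbb C\setminus[-g,g]$, the function $\psi(y)=y\sqrt{1-g^2/y^2}$ is holomorphic, odd and nowhere zero. Since $\psi(y)^2=y^2-g^2$, it is also one-to-one. Thus $\psi\circ f$ is one-to-one on $|\zeta|>1$. By (5.1),

$$\psi(f(\zeta))=\zeta+b_0+\Big(1-\frac{s^2+g^2}{2}\Big)\frac1\zeta+O(\zeta^{-2}),\qquad b_0=-\bar Z-m.$$

The area theorem gives $1-(s^2+g^2)/2\ge-1$. This is $s^2+g^2\le4$, the required inequality.

If equality holds, all later coefficients vanish, so $f(\zeta)^2=g^2+(\zeta+b_0-1/\zeta)^2$. Letting $\zeta\downarrow1$ gives $b_0=0$. Hence $m=-\bar Z$ and

$$G(z)\{G(z)-2m\}=z^2-s^2-m^2.$$

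Let $z\to Z_i$ from the upper half-plane. Then $|G(z)|$ is of exact order $|z-Z_i|^{k/n}$, where $k<n$ is the multiplicity of $Z_i$. The polynomial on the right must vanish at $Z_i$, so it is $O(|z-Z_i|)$. This forces $m=0$. Consequently $\bar Z=0$ and $Z_i^2=s^2$ for all $i$. □

**Proof of Theorem 1:** Choose $a,b$ attaining the infimum in Lemma 5.1. By the Cauchy–Schwarz inequality and Lemma 5.3,

$$\tau\{G(b)-G(a)\}+2s\sqrt{1-\tau^2}\le\big[\{G(b)-G(a)\}^2+4s^2\big]^{1/2}\le b-a.$$

Thus $|I(c)|\ge2s\sqrt{1-\tau^2}$, and equality requires a sample taking two values equally often. For such a sample, $l(\bar Z+sy)=-n\log(1-y^2)$, so equality does hold.

Finally, with $\varepsilon=c/n$,

$$L_n(c)^2=e^{-\varepsilon/2}\,\frac{\sinh(\varepsilon/2)}{\varepsilon/2}>e^{-\varepsilon/2},$$

whence $L_n(c)>1-\varepsilon/4$. □

**Proof of Theorem 2:** Normalize so that $\sum Z_i=0$ and $\sum Z_i^2=2$. The z-type interval then has length $2\sqrt{2c}/n$. For $m,y\in(-1,1)$, let

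$$\Delta(m,y)=\frac{1+m}2\log\frac{1+m}{1+y}+\frac{1-m}2\log\frac{1-m}{1-y}.$$

Since $\partial\Delta/\partial y=(y-m)/(1-y^2)$,

$$\Delta(m,m+r)=r^2\int_0^1\frac{t\,dt}{1-(m+tr)^2}. \tag{5.3}$$

Fix $\lambda\in(0,1)$. We claim that there is $m\in(-1,1)$ such that all $y_i=m+\lambda Z_i$ lie in $(-1,1)$ and

$$\sum_i\Delta(m,y_i)\le-\log(1-\lambda^2), \tag{5.4}$$

with strict inequality unless the sample is $(1,-1,0,\dots,0)$ up to order.

Suppose first that $\max|Z_i|\le1$, and take $m=0$. By (5.3), $\Delta(0,\lambda Z_i)\le Z_i^2\Delta(0,\lambda)$, with equality only if $|Z_i|\in\{0,1\}$. Since $2\Delta(0,\lambda)=-\log(1-\lambda^2)$, the claim follows.

Otherwise, after reflecting and relabeling, $Z_1=A>1$. Put $B=\sqrt{2-A^2}$. Then $B<1$, and $B>0$ because $\sum Z_i=0$. Take

$$m=-\lambda(A-B)/2,\qquad y=\lambda(A+B)/2.$$

Then $m<0$, $m^2+y^2=\lambda^2$, $y_1=y$ and $m-\lambda B=-y$. For $i\ge2$ we have $|Z_i|\le B$, so

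$$|m+t\lambda Z_i|\le|m-t\lambda B|\le y<1,\qquad 0\le t\le1.$$

By (5.3), $\Delta(m,y_i)\le(Z_i/B)^2\Delta(m,-y)$ for $i\geq2$. Summing gives

$$\sum_i\Delta(m,y_i)\le\Delta(m,y)+\Delta(m,-y)=\sum_{k\ge1}\frac{m^{2k}}{k(2k-1)}-\log(1-y^2).$$

This is at most $-\log\{(1-m^2)(1-y^2)\}$, which is less than $-\log(1-\lambda^2)$. The claim is proved.

Now take $b=(1-m)/\lambda$ and $a=-(1+m)/\lambda$. By the weighted arithmetic-geometric mean inequality and (5.4),

$$\begin{aligned}\frac\lambda2\{G(b)-G(a)\}&=\frac{1-m}2\prod\Big(\frac{1-y_i}{1-m}\Big)^{1/n}+\frac{1+m}2\prod\Big(\frac{1+y_i}{1+m}\Big)^{1/n}\\&\ge\exp\Big\{-\frac1n\sum\Delta(m,y_i)\Big\}\ge(1-\lambda^2)^{1/n}.\end{aligned}$$

Lemma 5.1 yields $|I(c)|\le2\{1-\tau(1-\lambda^2)^{1/n}\}/\lambda$.

For the sample $(1,-1,0,\dots,0)$ we have $G(\pm1/\lambda)=\pm(1-\lambda^2)^{1/n}/\lambda$. By Lemma 5.1, the minimum of the last bound over $\lambda$ is attained and equals $|I(c)|$ for that sample. This proves the inequality and its equality case.

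Finally, $n(1-e^{-r/n})$ increases to $r$ for each $r\in(0,\infty]$. The functions minimized in $U_n(c)$, extended to $[0,1]$ with the value $\infty$ at 0, are lower semicontinuous and increase to the function minimized in $U(c)$. By compactness, their minima increase to $U(c)$. □

**Proof of Theorem 3:** Take $\bar Z=0$ and $s=1$. Put $\varepsilon=c/n$ and $Q=|I(c)|/2$, so that $\rho^2=Q^2/\varepsilon$. Let $0\le v_0\le v$, and let $(m,W)$ attain the infimum in (5.2). Since $W^2>\int(t-m)^2\nu(dt)\ge v_0$, Jensen's inequality gives

$$Q\ge\eta W+\frac{\tau W}{2(W^2-v_0)}.$$

Write $\eta W=Q(1+y)/2$, where $|y|<1$. Rearranging and then minimizing a quadratic in $y$, we obtain

$$\begin{aligned}Q^2&\ge\frac{2\tau\eta}{1-y^2}+\frac{4v_0\eta^2}{(1+y)^2}\ge2\tau\eta(1+y^2)+4v_0\eta^2(1-2y)\\&\ge2\tau\eta+4v_0\eta^2-8v_0^2\eta^3/\tau.\end{aligned} \tag{5.5}$$

Under the first condition in (i), we may take $v_0=3/4+\varepsilon\le0.85$. We have $2\tau\eta=2\eta-2\eta^2$ and

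$$\varepsilon=-2\log(1-\eta)\le2\eta+\eta^2+2\eta^3/(3\tau).$$

Also $\eta/\tau=e^{\varepsilon/2}-1\le0.52\varepsilon$ for $\varepsilon\le0.1$. Therefore

$$Q^2-\varepsilon\ge\eta^2\{4\varepsilon-(8v_0^2+2/3)\eta/\tau\}\ge\eta^2\varepsilon\,(4-6.5\times0.52)>0.$$

The second condition in (i) implies the first, by Pearson's inequality $\gamma^2\le\kappa-1$.

For (ii), $\nu$ is supported in $[-C,C]$. Taking $v_0=v$ in (5.5) gives $Q^2\ge2\tau\eta+4v\eta^2-O(\eta^3)$. For large $n$ we may take $m=\int t\,\nu(dt)$ and $W=\sqrt{\tau/(2\eta)}$ in (5.2), which gives

$$Q\le\sqrt{2\tau\eta}\,\{1+v\eta/\tau+O(\eta^2)\}.$$

Hence $Q^2=2\tau\eta+4v\eta^2+O(\eta^3)=\varepsilon+(v-3/4)\varepsilon^2+O(\varepsilon^3)$, which is (ii). □

**Proof of Theorem 4:** Let $\theta\le1/2$. The integral in (5.2) is at least $1/W$, so

$$|I_\theta(c)|\ge2s\sqrt{2\tau\eta/(1-\theta)}.$$

Since $\eta=(1-\theta)c/(2n)+O(n^{-2})$, the first assertion follows.

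Let $1/2<\theta<2$. Inverting

$$\varphi_\theta(1+y)=y^2+\frac{\theta-2}3y^3+\frac{(\theta-2)(\theta-3)}{12}y^4+O(y^5)$$

shows that, as $\delta\downarrow0$, the interval $\{\varphi_\theta\le\delta^2\}$ has length $2\delta\Lambda(\delta)$, where

$$\Lambda(\delta)=1+\frac{(2-\theta)(1-2\theta)}{72}\,\delta^2+o(\delta^2).$$

Fix an integer $k$ so large that $\Lambda(\delta)<1$ for $\delta=\sqrt{c/k}$. Take a sample of $k$ ones and $n-k$ zeros. Since $\varphi_\theta$ is convex and nonnegative, every $\mu\in I_\theta(c)$ satisfies $k\varphi_\theta(n\mu/k)\le c$. Hence $|I_\theta(c)|\le2k\delta\Lambda(\delta)/n$. It follows that $\rho_\theta\le\Lambda(\delta)/\sqrt{1-k/n}$, and this bound tends to $\Lambda(\delta)<1$. □

**Proof of Theorem 5:** We use the reverse Brascamp–Lieb inequality of Barthe (1998), in the following form. Let $e_i$ be unit vectors in $\mathbb R^D$ and $\omega_i>0$, with $\sum\omega_ie_ie_i^T$ the identity. Let $f_i\ge0$ be integrable on $\mathbb R$, and let $F$ be measurable with

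$$F\Big(\sum\omega_i\xi_ie_i\Big)\ge\prod f_i(\xi_i)^{\omega_i}\qquad\text{for all }\xi\in\mathbb R^n.$$

Then $\int F\ge\prod(\int f_i)^{\omega_i}$. Our passage to a cone in one more dimension follows the treatment of simplices by Ball (1991) and Barthe (1998).

Take $\bar Z=0$ and $S$ equal to the identity. The left side of the theorem equals $T=\int e^{-tl(\mu)/2}d\mu$. Define $\omega_i$ and $e_i$ by $(1,Z_i)/\sqrt n=\sqrt{\omega_i}\,e_i$. Then $\sum\omega_ie_ie_i^T$ is the identity, and $\sum\omega_i=D$. For $w,y>0$, put

$$f_i(w/\sqrt{\omega_i})=(w^te^{-w})^{1/\omega_i},\qquad F\big(\sqrt n\,y\,(1,\mu)\big)=y^{nt}e^{-ny}e^{-tl(\mu)/2},$$

and let these functions vanish elsewhere.

If $w_i=\sqrt{\omega_i}\,\xi_i>0$ for all $i$, then $\sum\omega_i\xi_ie_i=\sqrt n\,y(1,\mu)$, with $y=n^{-1}\sum w_i$ and $\mu=\sum w_iZ_i/\sum w_i$. By the definition of $l$, $\prod(w_i/y)\le e^{-l(\mu)/2}$. So Barthe's hypothesis holds.

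Write $\Gamma(1+r)=(r/e)^r\sqrt{2\pi r}\,e^{B(r)}$. By Binet's integral formula, $B$ is positive, decreasing and convex. Direct integration gives

$$\int F=n^{-nt-D/2}\,\Gamma(nt+D)\,T,\qquad \int f_i=(t/e)^{t/\omega_i}\sqrt{2\pi t}\;e^{B(t/\omega_i)}.$$

By Jensen's inequality, $\sum\omega_iB(t/\omega_i)\ge DB(nt/D)$. Therefore

$$T\ge\frac{(nt/e)^{nt}(2\pi nt)^{D/2}e^{DB(nt/D)}}{\Gamma(nt+D)},$$

which is the stated bound. The corresponding average for the ellipsoids is $\{2\pi/(nt)\}^{d/2}$. The ratio of the bound to this average is

$$e^{DB(nt/D)-B(nt)}\prod_{j=1}^d\Big(1+\frac j{nt}\Big)^{-1}\ge1-\frac{d(d+1)}{2nt}.$$

If the sample takes $D$ values equally often, they span a simplex of volume $D^{D/2}/d!$. In barycentric coordinates $\pi_j$ we have $e^{-l/2}=\prod_j(D\pi_j)^{n/D}$, and Dirichlet's integral gives equality. □

**Proof of Theorem 6:** By (A1), $h^\beta/|\phi_u(t/h)|\le C(1+|t|^\beta)$ for $h\le1$. By (A2) and dominated convergence, $J_n=h^\beta H_n$ converges uniformly to

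$$J(z)=\frac1{2\pi c_0}\int e^{-itz}|t|^\beta\phi_K(t)\,dt,$$

which is continuous and not identically zero. By Plancherel's theorem, $\int J_n^2$ is bounded.

We may replace $Z_i$ by $V_i=J_n((x-Y_i)/h)$. Since $f_Y$ is bounded, $EV_1^2=O(h)$. Hence the sample variance of the $V_i$ is $O_p(h)$, and $\bar V=o_p(1)$.

Choose a bounded open interval $A$ and $\delta>0$ such that $|J_n|\ge2\delta$ on $A$ for large $n$. By (A3) and (A4), the proportion of indices with $(x-Y_i)/h\in A$ is $h|A|f_Y(x)\{1+o_p(1)\}$. So the fourth central sample moment is at least $\delta^4h|A|f_Y(x)/2$ with probability tending to one. Thus $\kappa\to\infty$ in probability, and Theorem 3(i) applies. □

**Proof of Theorem 7:** We approximate the summands by cosines, as van Es and Uh (2005) did. Let $\pi_h$ be the probability measure on $[0,1]$ with density proportional to $(1-t^2)^3e^{(t^2-1)/(2h^2)}$. We may replace $Z_i$ by

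$$V_i=\frac{H_n((x-Y_i)/h)}{H_n(0)}=\int\cos\Big(\frac{t(x-Y_i)}h\Big)\pi_h(dt)\in[-1,1].$$

Before normalization, the mass of $[1-2h^2,1-h^2]$ is at least a constant times $h^8$. The mass of $[0,1-h^{3/2}]$ is at most $\exp(-h^{-1/2}/2)$. Hence $\pi_h[0,1-h^{3/2}]\to0$, and

$$E\big|V_1-\cos\{(x-Y_1)/h\}\big|\le E\min(2,\sqrt h\,|x-Y_1|)+o(1)\to0.$$

Since $\phi_Y(t)\to0$ as $|t|\to\infty$, the first four moments of the cosine, and so those of $V_1$, tend to $0,\ 1/2,\ 0,\ 3/8$. The $V_i$ are bounded, so their sample moments have the same limits in probability. Thus $\gamma\to0$ and $\kappa\to3/2$ in probability, and $\max|V_i-\bar V|\le2s$ with probability tending to one. Theorem 3(ii) completes the proof. □
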